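# DENUMERABLE STATE DECISION PROCESSES—LAWS OF MOTION FOR WHICH EVERY BOUNDED COST HAS A STRONGLY AVERAGE OPTIMAL RULE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a system that is inspected at times $t=0,1,\dots$ and is found each time in a state $Y_t$ of a denumerable set $I$. In state $i$ the controller takes a decision $\Delta_t$ from among $K_i$ possibilities. Decision $k$ incurs the cost $W_t=w_{ik}$ and sends the system to $j$ with probability $q_{ij}(k)$, whatever the past. We call $q$ the *law of motion*. The two basic conditions of Derman [5] are in force throughout:

(A) $K_i<\infty$ for every $i$;

(B) $w$ is bounded.

Thus a *cost* will always be a bounded real function on the set $S$ of state-decision pairs.

Let $C$ be the class of all rules, which may randomize and may use the whole history. Let $C'$ be the class of stationary Markovian rules, and $C''$ the class of nonrandomized members of $C'$. For $Y_0=i$ put
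$$Q_{T,R}(i)=T^{-1}\sum_{t<T}E_RW_t,\qquad Q_R(i)=\limsup_T Q_{T,R}(i),\qquad \underline Q_R(i)=\liminf_T Q_{T,R}(i).$$
A rule is *optimal* at $i$ if it minimizes $Q_R(i)$ over $C$. The proof of Theorem 1 of [5] shows that a bounded solution of the optimality equation yields more, namely a rule $R^*\in C''$ and a number $g$ with
$$\lim_T Q_{T,R^*}(i)=g\le \underline Q_R(i)\qquad\text{for all } i\in I,\ R\in C. \tag{1}$$
We call any rule satisfying (1), for some $g$, *strongly optimal*.

Conditions (A) and (B) alone guarantee little. In an example of Maitra, reproduced in [5], there is no optimal rule. In Derman's second example a rule in $C'$ is optimal but no rule in $C''$ is. Fisher and Ross [7] found an optimal rule that is better than every rule in $C'$, and S. M. Ross [14] showed that $C'$ need not even contain nearly optimal rules.

The subsequent theory consists mostly of sufficient conditions. Some involve the cost (Borkar [1], Sennott [15], Feinberg, Kasyanov and Zadoianchuk [6]). Others involve only the law of motion and give an optimal rule in $C''$ for every cost. The standard condition of the second kind is the Lyapunov condition of Hordijk [9]. For irreducible systems, Cavazos-Cadena and Hernández-Lerma [3] proved it equivalent to nine others; see also Xia, Guo and Cao [16]. The converse theorems known to us, such as those of [2], assume recurrence and start from a solution of the optimality equation rather than from an optimal rule. Under other hypotheses, Yu [17] studies the constancy of the minimal cost, and Renault [12] the existence of rules that are nearly optimal for all long horizons.

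Here we ask exactly which laws of motion allow (1) for every cost. Section 2 gives examples. Sections 3 and 4 assume nothing beyond (A) and (B).

In Section 3 we fix the initial state and suppose that every cost has a long-run value. This may mean that the minimal finite horizon averages converge, that the minimal discounted averages converge, or that $Q_R$ and $\underline Q_R$ have the same infimum. We prove that rules in $C''$ then come arbitrarily close to that value, for every cost. More precisely, the largest loss caused by restriction to $C''$ equals the largest gap between the upper and lower values.

In Section 4 we give necessary and sufficient conditions on $q$ for every cost to have a strongly optimal rule, a strongly optimal rule in $C'$, or a strongly optimal rule in $C''$ with a positive recurrent state.

In Section 5 we return to ordinary optimality, under a recurrence condition weaker than Derman's condition (C). There an optimal rule always exists. One can be found in $C''$ for every cost if and only if the steady-state distributions are tight.

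We need some notation. For a summable vector $x$ on $S$, let $\|x\|=\sum|x(j,k)|$ and $\langle x,w\rangle=\sum x(j,k)w_{jk}$. Put $x(j)=\sum_kx(j,k)$ and $x(A)=\sum_{j\in A}x(j)$. Functions on $I$ are also regarded as functions on $S$. A family of probability vectors is *tight* if for each $\epsilon>0$ some finite $F\subset I$ has $x(F^c)<\epsilon$ for all its members. The *frequency vector*
$$x^i_{T,R}(j,k)=T^{-1}\sum_{t<T}P_R\{Y_t=j,\ \Delta_t=k\mid Y_0=i\}$$
satisfies $Q_{T,R}(i)=\langle x^i_{T,R},w\rangle$.

A nonnegative summable $\mu$ is *invariant* if
$$\mu(j)=\sum_{i,k}\mu(i,k)q_{ij}(k),\qquad j\in I. \tag{2}$$
An invariant vector of mass one is a *steady state*. Let $M$ be the set of steady states, and put
$$g(w)=\inf_{\mu\in M}\langle\mu,w\rangle .$$
Each positive recurrent class of a rule in $C'$ carries a steady state, which we call *pure* if the rule is in $C''$. Standard facts about Markov chains are taken from Chung [4]. Replacing $w$ by $aw+b$, with $a>0$, does not affect optimality, so we assume $0\le w\le1$ when convenient.

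**2. Examples.** The first example shows that a limiting value for one cost tells us little. In state $n=0,1,\dots$ the controller pays 1. He either moves to $n+1$ or enters a corridor of $n^2$ free periods, which ends in an absorbing state of cost 1. From state 0 the minimal $T$-period average is $O(T^{-1/2})$. Yet the average cost tends to 1 along every path.

The second example is a queue with controlled admission. The state is the number of customers. In each period a customer arrives with probability $p$, $0<p<1$; otherwise one customer, if present, leaves. The decision is whether to admit an arrival in that period. A rule in $C''$ that first refuses at $n$ has a steady state $\nu_n$ with $\nu_n(j)$ proportional to $(p/(1-p))^j$, $0\le j\le n$. The rule that always admits has a steady state only if $p<\frac12$. There are no other pure steady states.

Take $p=\frac12$. Let the cost be 1 and 0 on alternate blocks of consecutive states, beginning with 1. If the blocks lengthen fast enough, then $\inf_n\langle\nu_n,w\rangle=0$, while the null recurrent rule that always admits has $Q_R(0)=1$. Since every $\langle\nu_n,w\rangle$ is positive, no rule in $C''$ is optimal at 0. We shall see that when $p=\frac12$ every cost nevertheless has a strongly optimal rule in $C'$.

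The third example is modelled on [7]. The states are $n$ and $n'$, $n\ge0$. At $n$, decision 1 leads to $n+1$ or 0 with probability $\frac12$ each, and decision 2 leads to $n'$. At $n'$, decision 1 leads to 0 with probability $2^{-n}$ and otherwise leaves the state unchanged, while decision 2 leads to 0. Under any rule in $C''$, every recurrent class contains 0, and the mean recurrence time of 0 is at most 3. The rule that climbs to $n$ and then waits at $n'$ gives $n'$ the steady-state probability $(3-2^{-n})^{-1}$. Thus a third of the mass can escape to infinity, but all of it cannot. We shall see that every cost has a strongly optimal rule, and that some cost has none in $C'$.

**3. Long-run values and stationary rules.** We often use the following source of invariant vectors. Suppose that under some rule $Y_0=Y_\tau=j$, where $\tau\ge1$ is a stopping time of finite mean. Then the *cycle vector*
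$$m(l,k)=E\sum_{t<\tau}1\{Y_t=l,\ \Delta_t=k\}$$
is invariant, because the two sides of (2) count visits at the times $0,\dots,\tau-1$ and $1,\dots,\tau$.

The first lemma is standard (compare [1]).

LEMMA 1. (a) *Let $x_n\ge0$ and $\|x_n\|\le1$, and let $x_n\to x$ pointwise. If $x_n(j)-\sum_{i,k}x_n(i,k)q_{ij}(k)\to0$ for every $j$, then $x$ is invariant.*

(b) *Every $\mu\in M$ is a mixture of pure steady states. In particular, for every bounded $f$ there is a pure $\nu$ with $\langle\nu,f\rangle\le\langle\mu,f\rangle$.*

PROOF. (a) By (A), $x_n(j)\to x(j)$. Fatou's lemma gives $x(j)\ge\sum x(i,k)q_{ij}(k)$. The two sides have the same finite sum over $j$, so equality holds.

(b) By (a), the invariant vectors of mass at most one form a compact metrizable convex set under pointwise convergence. By Choquet's theorem $\mu$ is a mixture of its extreme points, and almost all of these have mass one.

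Let $\nu$ be such a point, and put $D_{jk}=\nu(j,k)/\nu(j)$ on its support. Under this rule the support is a union of positive recurrent classes. The restriction of $\nu$ to each class is invariant, so there is only one class. For $j$ in it, $\nu=\nu(j)\sum_kD_{jk}m_k$, where $m_k$ is the cycle vector of an excursion from $j$ that begins with decision $k$. The $m_k$ charge different decisions at $j$. Extremality therefore allows only one positive $D_{jk}$, and $\nu$ is pure. ∎

Fix the initial state $i$. For $0<\beta<1$ let
$$v_T(w)=\inf_RQ_{T,R}(i),\qquad d_\beta(w)=\inf_R\,(1-\beta)\sum_t\beta^tE_RW_t,\qquad V''(w)=\inf_{R\in C''}Q_R(i).$$
We consider three pairs $(U,L)$ of upper and lower values:
$$\Big(\inf_RQ_R(i),\ \inf_R\underline Q_R(i)\Big),\qquad \Big(\limsup_Tv_T,\ \liminf_Tv_T\Big),\qquad \Big(\limsup_{\beta\to1}d_\beta,\ \liminf_{\beta\to1}d_\beta\Big). \tag{3}$$
In each case $L\le U\le V''$. For the third pair this follows from the usual inequality between Abel and Cesàro means.

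Let $0\le w\le1$. Define $\gamma(j)$ as the infimum of $\langle\nu,w\rangle$ over pure $\nu$ with $\nu(j)>0$, and put $\gamma(j)=1$ if there is no such $\nu$. Let $u(j)=u_w(j)$ be the infimum of $E_R[\gamma(Y_\tau)\mid Y_0=j]$ over all rules and all bounded stopping times. Backward induction and bounded convergence give
$$u(j)=\min\Big\{\gamma(j),\ \min_k\sum_lq_{jl}(k)u(l)\Big\}. \tag{4}$$
Choosing a recurrent class and then steering to it is a familiar device in the finite state theory (K. W. Ross and Varadarajan [13]).

LEMMA 2. $V''(w)\le u_w(i)$.

PROOF. Fix $\epsilon>0$. Choose a rule and a bounded stopping time with $E[1-\gamma(Y_\tau)]>1-u(i)-\epsilon$.

Given finitely many pure steady states $\nu_1,\dots,\nu_m$, with classes $A_1,\dots,A_m$, number them so that $r_l=1-\langle\nu_l,w\rangle$ is nonincreasing. For $j\in\bigcup A_l$, let $l(j)$ be the least $l$ with $j\in A_l$, and put $r(j)=r_{l(j)}$. Put $r(j)=0$ elsewhere. By monotone convergence we can choose these steady states, and $\beta<1$, so that $E\beta^\tau r(Y_\tau)>1-u(i)-\epsilon$.

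Let $f$ be the bounded solution of the discounted stopping equation
$$f(j)=\max\Big\{r(j),\ \beta\max_k\sum_lq_{jl}(k)f(l)\Big\}.$$
Then $0\le f\le1$ and $f(i)>1-u(i)-\epsilon$. Let $B$ be the set of $j\in\bigcup A_l$ with $f(j)=r(j)$. Define $R\in C''$ by taking the decision of $\nu_{l(j)}$ at $j\in B$, and a maximizing $k$ elsewhere.

From $j\in B$ the system moves within $A_{l(j)}$, where $f\ge r\ge f(j)$. Hence under $R$
$$E[f(Y_{t+1})\mid Y_0,\dots,Y_t]-f(Y_t)\ge(\beta^{-1}-1)f(Y_t)1\{Y_t\notin B\}.$$
So $f(Y_t)$ converges almost surely to a limit $f_\infty$ with $Ef_\infty\ge f(i)$, and $\sum_tf(Y_t)1\{Y_t\notin B\}$ is almost surely finite.

On $\{f_\infty>0\}$ the system therefore eventually stays in $B$. From then on $l(Y_t)$ is nonincreasing, so it settles at some $l$, and $f_\infty=r_l$. Thus from some time on the path stays in $A_l$ and uses the decisions of $\nu_l$. Apply the ergodic theorem for the chain of $\nu_l$ to each of the countably many choices of that time and of $l$. It shows that almost every such path has average cost $1-r_l$.

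Consequently $\limsup T^{-1}\sum_{t<T}W_t\le1-f_\infty$ almost surely. Fatou's lemma gives $Q_R(i)\le1-f(i)<u(i)+\epsilon$. ∎

For $A\subset I$, let $w^A$ be the cost obtained by raising $w$ to 1 at the states of $A$.

LEMMA 3. *If $A^c$ is finite, then $\liminf_Tv_T(w^A)\ge u_w(i)$ and $\liminf_{\beta\to1}d_\beta(w^A)\ge u_w(i)$.*

PROOF. Let $x_n$ be frequency vectors from $i$, under arbitrary rules, with horizons $T_n\to\infty$. In the discounted case use the weights $(1-\beta_n)\beta_n^t$, with $\beta_n\to1$. The error in (2) is at most $1/T_n$ or $1-\beta_n$. By Lemma 1(a), every subsequence has a further subsequence converging pointwise to an invariant $x$. We work along such a subsequence.

By (4), $u(Y_t)$ is a submartingale under every rule, so $\langle x_n,u\rangle\ge u(i)$. Also $w^A-u\ge0$ off a finite set. Fatou's lemma gives
$$\liminf_n\langle x_n,w^A\rangle-u(i)\ge\langle x,w^A-u\rangle\ge\langle x,w-u\rangle.$$
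On the class of a pure $\nu$ we have $u\le\gamma\le\langle\nu,w\rangle$, so $\langle\nu,w-u\rangle\ge0$. By Lemma 1(b), $\langle x,w-u\rangle\ge0$. ∎

The next lemma is the main step. It adapts the gliding hump argument of Schur's theorem on weak convergence in $\ell^1$.

LEMMA 4. *Let $y_n$ be any probability vectors on $S$, and let $\epsilon>0$. There is a set $A\subset I$ such that*
$$\limsup_Tv_T(w^A)\ge u_w(i),\qquad\limsup_{\beta\to1}d_\beta(w^A)\ge u_w(i),$$
$$\liminf_n\langle y_n,w^A\rangle\le\liminf_n\langle y_n,w\rangle+\epsilon.$$

PROOF. Pass to a subsequence along which $\langle y_n,w\rangle$ tends to its lower limit and $y_n\to y$ pointwise. Choose a finite $F_0$ with $y(F_0^c)<\epsilon$. We shall construct finite sets $F_0\subset F_1\subset\cdots$ with union $I$, and put
$$A_m=\bigcup_{l<m}(F_{2l+1}\setminus F_{2l}),\qquad A=\bigcup_mA_m.$$

Suppose $F_0,\dots,F_{2m}$ are chosen, and let $B=A_m\cup F_{2m}^c$. By Lemma 3 there are $T_m>m$ and $\beta_m>1-2^{-m}$ for which $v_{T_m}(w^B)$ and $d_{\beta_m}(w^B)$ exceed $u(i)-2^{-m}$.

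For each $t$, the laws of $Y_t$ under all rules form a tight family; this follows from (A) by induction on $t$. So we can choose $F_{2m+1}$ whose complement has mass less than $2^{-m}$ under every frequency vector from $i$ with horizon $T_m$ or discount factor $\beta_m$. However the construction continues, $A$ and $B$ agree on $F_{2m+1}$. Hence $v_{T_m}(w^A)$ and $d_{\beta_m}(w^A)$ exceed $u(i)-2^{1-m}$.

The set $A_{m+1}$ is finite and misses $F_0$. So there is $n_m>m$ with $y_{n_m}(A_{m+1})<\epsilon$. Choose $F_{2m+2}$ with $y_{n_m}(F_{2m+2}^c)<2^{-m}$. Since $A\cap F_{2m+2}=A_{m+1}$,
$$\langle y_{n_m},w^A\rangle\le\langle y_{n_m},w\rangle+\epsilon+2^{-m}.$$
Letting $m\to\infty$ proves the lemma. ∎

THEOREM 1. *For any law of motion satisfying* (A), *any initial state $i$, and each of the pairs $(U,L)$ in* (3),
$$\sup_{0\le w\le1}\{V''(w)-L(w)\}=\sup_{0\le w\le1}\{U(w)-L(w)\}. \tag{5}$$
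*In particular, if $U=L$ for every cost, then $U=L=V''$ for every cost. For $0\le w\le1$ the common value is then $u_w(i)$.*

PROOF. Fix $w$ with $0\le w\le1$, and $\epsilon>0$. Choose frequency vectors $y_n$ from $i$ with $\lim\langle y_n,w\rangle\le L(w)+\epsilon$, as follows. For the first pair use one rule and horizons tending to infinity. For the second let the rule vary with the horizon. For the third use varying rules and discount factors tending to one.

In each case $L(w')\le\liminf\langle y_n,w'\rangle$ for every cost $w'$. Note also that $\inf_RQ_R(i)\ge\limsup v_T$. Lemmas 4 and 2 therefore give a set $A$ with
$$U(w^A)-L(w^A)\ge u_w(i)-L(w)-2\epsilon\ge V''(w)-L(w)-2\epsilon.$$
Together with $L\le U\le V''\le u_w(i)$, this proves all the assertions. ∎

For the second pair we obtain

COROLLARY 1. *Suppose $v_T(w)$ converges for every cost, at the initial state $i$. Then for every cost and every $\epsilon>0$ there is a rule $R\in C''$ with $Q_{T,R}(i)\le v_T(w)+\epsilon$ for all large $T$.*

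**4. Necessary and sufficient conditions.** Say that a sequence of summable vectors *approaches $M$ in the mean* if its convex hull is at norm distance zero from $M$. We shall use the following conditions on the law of motion.

(G) $M$ is not empty, and each state charged by a steady state can be reached with probability one from every state.

(H) For every $i$, $R$ and $T_n\to\infty$, the sequence $x^i_{T_n,R}$ approaches $M$ in the mean.

Two nonempty convex subsets of $\ell^1(S)$ are at positive distance exactly when a bounded function separates them with a positive gap. So, when $M$ is not empty, (H) is equivalent to
$$\underline Q_R(i)\ge g(w)\qquad\text{for all } w,\ R,\ i. \tag{6}$$

Call a rule in $C'$ *ergodic* if it has a positive recurrent class that is entered almost surely from every state. If $\pi$ is the steady state of that class, then $\|x^i_{T,R}-\pi\|\to0$ for all $i$, and the average cost along the path tends almost surely to $\langle\pi,w\rangle$.

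We use a theorem of Ornstein [11]: if a set can be reached almost surely from every state, then a single rule in $C''$ reaches it almost surely from every state. It gives at once

LEMMA 5. *Assume* (G). *A rule in $C'$ with a positive recurrent class $B$ can be made ergodic by changing its decisions outside $B$. The new decisions can be taken nonrandomized and dependent only on $B$.*

THEOREM 2. *The following are equivalent.*

(i) *Every cost has a strongly optimal rule.*

(ii) *For every cost, $\inf_RQ_R(i)=\inf_R\underline Q_R(i)$, and this number does not depend on $i$.*

(iii) *Conditions* (G) *and* (H) *hold.*

*In that case the number $g$ in* (1) *is $g(w)$, and the rule can be taken nonrandomized.*

PROOF. Clearly (i) implies (ii).

Assume (ii), and let $g$ be the common value for a cost $0\le w\le1$. By Theorem 1, $u_w\equiv g$. For $w=0$ this shows that $\gamma$ is not identically 1, so $M$ is not empty. In general $\inf_j\gamma(j)\le u_w\le\gamma$. Hence $g=\inf_j\gamma(j)$, which is $g(w)$ by Lemma 1(b). This gives (6), and so (H).

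Let $j$ be charged by a steady state, and take $w=1-1_{\{j\}}$. Then $g(w)=1-\theta$ with $\theta>0$. Apply Lemma 3 with initial state $j$ and $A=\{j\}^c$. It shows that from $j$ no rule makes more than $(\theta+o(1))T$ expected visits to $j$ in $T$ periods, uniformly over rules. Consequently
$$1-Q_R(i)\le\theta\,P_R\{j\text{ is reached}\mid Y_0=i\}.$$
The supremum of the left side over $R$ is $\theta$. So from every state, $j$ can be reached within some finite time with probability at least $\frac12$. Repeating such attempts proves (G).

Assume (iii), and let $0\le w\le1$. Choose pure $\nu_n$ with $c_n=\langle\nu_n,w\rangle+1/n\to g(w)$. Let $R_n\in C''$ be ergodic with steady state $\nu_n$, and let $a_n$ be a state of its class. Under $R_{n+1}$, started at $a_n$, the variable $\sup_{t\ge0}\sum_{s<t}(W_s-c_{n+1})$ is almost surely finite. Choose an integer $z_n\ge1$ that it exceeds with probability at most $2^{-n}$.

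Put $\tau_0=0$. Let $R^*$ follow $R_n$ from $\tau_{n-1}$ until $\tau_n$, the first visit to $a_n$ after time $\tau_{n-1}+n(z_1+\dots+z_n)$. All these times are almost surely finite. By the Borel–Cantelli lemma, for all large $n$ the partial sums of $W_s-c_{n+1}$ from $\tau_n$ to $\tau_{n+1}$ do not exceed $z_n$.

For $\tau_n\le T<\tau_{n+1}$ we have $z_1+\dots+z_n\le T/n$. It follows that $\limsup T^{-1}\sum_{t<T}W_t\le g(w)$ almost surely. Hence $Q_{R^*}(i)\le g(w)$ for all $i$, and (6) gives (1). ∎

The randomized rule in Derman's second example succeeds because it is null recurrent. The next lemma shows that a randomized stationary rule is available whenever a minimizing sequence loses all its mass.

LEMMA 6. *Assume* (G). *Suppose $\mu_n\in M$, $\langle\mu_n,w\rangle\to g(w)$, and $\mu_n\to0$ pointwise. Then some $R\in C'$ has $Q_R(i)\le g(w)$ for all $i$.*

PROOF. Let $0\le w\le1$ and $g=g(w)$, and fix finite sets $F_n\uparrow I$. After passing to a subsequence, $\langle\mu_n,w+1_{F_n}\rangle\to g$. Lemma 1(b) then gives pure $\nu_n$ with $\langle\nu_n,w\rangle\to g$ and $\nu_n(F_n)\to0$. Let $A_n$ be their classes. After passing to a further subsequence, either every $A_n$ meets $A_1$ or the $A_n$ are pairwise disjoint.

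Give $C'$ the topology of pointwise convergence of the decision probabilities. It is compact. By Scheffé's lemma, $x^i_{T,R}$ is norm continuous in $R$. Write $Q_{T,R}(\pi)$ for the average cost when $Y_0$ has the distribution $\pi(\cdot)$.

We construct ergodic rules $R_N$, with steady states $\pi_N$, such that
$$Q_{T,R_{N+1}}(\pi_N)\le g+\epsilon_N\quad\text{for all }T\ge1,\qquad\epsilon_N\to0. \tag{7}$$
At each step, $R_{N+1}$ can be placed in any prescribed open neighborhood of $R_N$.

*Case 1: every $A_n$ meets $A_1$.* Put $B=\bigcup A_n$ and
$$\pi_1=\sum_n2^{-n}\nu_n,\qquad\pi_N=(\pi_1+\nu_{n_2}+\dots+\nu_{n_N})/N,$$
where $n_2<n_3<\cdots$. On $B$ let $R_N$ take decision $k$ at $j$ with probability $\pi_N(j,k)/\pi_N(j)$. Then $B$ is closed and irreducible, with steady state $\pi_N$. Outside $B$ use fixed decisions from Lemma 5.

Since $\nu_n\to0$ pointwise, $R_{N+1}\to R_N$ as $n_{N+1}\to\infty$. Also $\|\pi_{N+1}-\pi_N\|\le2/N$, so the left side of (7) is at most $\langle\pi_{N+1},w\rangle+2/N$. This tends to $g$.

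*Case 2: the $A_n$ are disjoint.* Here $\pi_N=\nu_{n_N}$, and $R_1$ comes from Lemma 5. Given $R_N$, write $\nu=\pi_N$ and let $A$ be its class. We may suppose that the prescribed neighborhood restricts only finitely many states. Choose a later term $\nu'$ of the sequence whose class $A'$ avoids them.

By (G) there is a shortest path of positive probability from $A$ to $A'$. Let its states be $j_0,\dots,j_m$ and its decisions $k_0,\dots,k_{m-1}$. The states are distinct, only $j_0$ lies in $A$, and only $j_m$ lies in $A'$.

Modify $R_N$ to a rule $R^0$ as follows. On $A'$ use the decisions of $\nu'$. At $j_s$, $0<s<m$, take $k_s$ with probability $\delta$ and otherwise follow $R_N$. Fix $\delta>0$ so small that $R^0$ is in the neighborhood.

Under $R^0$ the closed set $A\cup A'$ is entered almost surely from every state. Indeed, a path that visits $j_1,\dots,j_{m-1}$ infinitely often enters $A'$ almost surely. A path that eventually avoids these states and $A'$ follows $R_N$, and so enters $A$ almost surely. Put
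$$c=\max\{\langle\nu,w\rangle,\langle\nu',w\rangle\}+1/N,\qquad Z=\sup_{t\ge0}\sum_{s<t}(W_s-c).$$
Then $Z$ is almost surely finite under $R^0$, for every initial distribution.

Let $R^\eta$ differ from $R^0$ only in taking $k_0$ at $j_0$ with probability $\eta>0$. Call this event a departure. Each departure leads straight along the path to $A'$ with a probability that is bounded below independently of $\eta$. So the number of departures has a geometric tail, uniformly in $\eta$. Almost no path stays in $A$ forever without a departure. Hence $R^\eta$ is ergodic with steady state $\nu'$.

Start $R^\eta$ with the distribution $\nu(\cdot)$ and cut the path at the departures. Each piece is an initial segment of an $R^0$ path, started with the distribution $\nu(\cdot)$ or $q_{j_0\cdot}(k_0)$. The laws of these $R^0$ paths do not depend on $\eta$. Now $Z$ is at most the number of departures plus the sum of the corresponding suprema for these paths. So the laws of $Z$ under the rules $R^\eta$ form a tight family. Thus there is a $T_0$ such that, for all $\eta$ and all $T\ge T_0$,
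$$Q_{T,R^\eta}(\nu)\le c+E\min\{1,Z/T\}\le c+1/N.$$
For $T<T_0$ we have $Q_{T,R^\eta}(\nu)\le\langle\nu,w\rangle+T_0\eta$. So $R_{N+1}=R^\eta$, with $\eta$ small, lies in the neighborhood and satisfies (7).

*The limit.* We now specify the neighborhoods. Given $R_N$, choose $T_N>T_{N-1}$ with $\|x^i_{T_N,R_N}-\pi_N\|\le1/N$ for $i\in F_N$. Choose a closed neighborhood $O_N\subset O_{N-1}$ of $R_N$ such that
$$\|x^i_{T,R}-x^i_{T,R_N}\|\le1/N\qquad(R\in O_N,\ i\in F_N,\ T\le NT_N).$$
Take $R_{N+1}$ in the interior of $O_N$. By compactness some $R$ lies in every $O_N$.

Let $i\in F_N$ and $NT_N\le T\le(N+1)T_{N+1}$. Put $\rho=x^i_{T_N,R_{N+1}}$, so that $\|\rho-\pi_N\|\le2/N$. Starting $R_{N+1}$ from $\rho(\cdot)$ amounts to starting it from $i$ and shifting the averaging interval by a uniformly chosen $s<T_N$. The shift changes the average by at most $T_N/T\le1/N$. Therefore
$$Q_{T,R}(i)\le Q_{T,R_{N+1}}(i)+\frac1N\le Q_{T,R_{N+1}}(\rho)+\frac2N\le g+\epsilon_N+\frac4N.$$
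These ranges of $T$ cover all large integers, which proves the lemma. ∎

It remains to deal with sequences that lose only part of their mass. The condition needed is that the escaping part can be sustained by itself.

(J) If $\mu_n\in M$ and $\mu_n\to\mu$ pointwise, with $0<\|\mu\|<1$, then the sequence $(\mu_n-\mu)/(1-\|\mu\|)$ approaches $M$ in the mean.

The coordinates of each of these vectors sum to one, and (J) applies to subsequences as well. So, by separation, (J) says that all such sequences satisfy
$$\liminf_n\langle\mu_n,w\rangle\ge\langle\mu,w\rangle\qquad\text{whenever } g(w)=0. \tag{8}$$

For necessity we use two theorems from functional analysis. James [10] proved that a closed bounded convex subset of a Banach space is weakly compact if every continuous linear functional attains its minimum on it. Fonf and Lindenstrauss [8] proved the following. Let $\Gamma$ be a weak\* compact convex subset of a dual Banach space $X^*$, and let $\Gamma_0,\Gamma_1,\dots$ be weak\* compact convex subsets of $\Gamma$. If every $w\in X$ attains its minimum over $\Gamma$ at a point of $\bigcup\Gamma_l$, then $\Gamma$ is the norm closed convex hull of $\bigcup\Gamma_l$.

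LEMMA 7. *Let $M$ be nonempty.*

(a) *Suppose that for every cost, $g(w)$ is either attained in $M$ or approached along a sequence in $M$ that tends to zero pointwise. Then* (J) *holds.*

(b) *If $g(w)$ is attained for every cost that depends on the state alone, then $M$ is tight.*

PROOF. (a) Let $X=\ell^\infty(S)$, and let $\Gamma$ be the weak\* closure of $M$ in $X^*$. The minimum of $w$ over $\Gamma$ is $g(w)$. Let $\Gamma_0$ consist of the members of $\Gamma$ that vanish on all finitely supported functions. By hypothesis the minimum is always attained in $M\cup\Gamma_0$.

Fix $\epsilon>0$ and a norm dense sequence $\mu^1,\mu^2,\dots$ in $M$. Put $\Gamma_l=\{\phi\in\Gamma:\|\phi-\mu^l\|\le\epsilon\}$ for $l\ge1$. By the theorem of Fonf and Lindenstrauss, every $\phi\in\Gamma$ is within $2\epsilon$ of some $\alpha\mu'+(1-\alpha)\psi$, where $\mu'\in M$, $\psi\in\Gamma_0$ and $0\le\alpha\le1$. If $\Gamma_0$ is empty, the second term is absent.

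Let $\mu_n$ and $\mu$ be as in (J), and let $g(w)=0$. Take a weak\* cluster point $\phi$ of $\mu_n$ with $\phi(w)=\liminf\langle\mu_n,w\rangle$. For finite $F$ we have $\phi(w1_F)=\langle\mu,w1_F\rangle$ and $\psi(w1_{F^c})=\psi(w)\ge0$. Hence
$$\phi(w)-\langle\mu,w1_F\rangle=\phi(w1_{F^c})\ge\alpha\langle\mu',w1_{F^c}\rangle-2\epsilon\sup|w|.$$
Letting $F\uparrow I$ and then $\epsilon\to0$ gives (8).

(b) The state distributions $\mu(\cdot)$, $\mu\in M$, form a bounded convex subset of $\ell^1(I)$. It is closed by (A) and Lemma 1(a). By James's theorem it is weakly compact. By Schur's theorem it is then norm compact, and hence tight. ∎

THEOREM 3. *Every cost has a strongly optimal rule in $C'$ if and only if* (G), (H) *and* (J) *hold.*

PROOF. Assume the three conditions, and normalize so that $g(w)=0$. Take a minimizing sequence $\mu_n$ in $M$ that converges pointwise. Its limit $\mu$ is invariant by Lemma 1(a).

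If $\mu=0$, Lemma 6 and (6) give a strongly optimal rule in $C'$. Otherwise $\langle\mu,w\rangle\le0$. This follows from (8) when $\|\mu\|<1$, and from Scheffé's lemma when $\|\mu\|=1$. So $g(w)$ is attained at $\mu/\|\mu\|$, and hence at a pure steady state. Lemma 5 and (6) give a strongly optimal rule in $C''$.

Conversely, suppose every cost has a strongly optimal rule in $C'$. By Theorem 2, (G) and (H) hold and $g=g(w)$. Let $R\in C'$ be strongly optimal for $w$. If $R$ has a positive recurrent class, then starting in it shows that its steady state attains $g(w)$.

Otherwise $x^i_{T,R}\to0$ pointwise. For every finite $F$, (6) then gives
$$g(w+1_F)\le\lim_T\langle x^i_{T,R},w+1_F\rangle=g(w).$$
Take finite $F_n\uparrow I$ and $\mu_n\in M$ with $\langle\mu_n,w\rangle+\mu_n(F_n)\le g(w)+1/n$. This is a minimizing sequence that tends to zero pointwise. Lemma 7(a) gives (J). ∎

Our last condition excludes all loss of mass.

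(T) $M$ is tight, and for each $i$ and $R$ the sequence $x^i_{T,R}$, $T\ge1$, is tight.

THEOREM 4. *The following are equivalent.*

(i) *Every cost has a strongly optimal ergodic rule in $C''$.*

(ii) *Every cost has a strongly optimal rule in $C'$ with at least one positive recurrent state.*

(iii) *Conditions* (G) *and* (T) *hold.*

PROOF. Clearly (i) implies (ii). Under (ii), Theorem 2 gives (G) and (6), and $g(w)$ is always attained. So $M$ is tight by Lemma 7(b). Applying (6) to $w=1_F$ gives $\liminf_Tx^i_{T,R}(F)\ge\inf_M\mu(F)$, which proves (T).

Under (iii), every sequence $x^i_{T_n,R}$ with $T_n\to\infty$ has a norm convergent subsequence. Its limit is in $M$ by Lemma 1(a), so (H) holds. Also $M$ is norm compact, so $g(w)$ is attained, and therefore attained at a pure steady state. Lemma 5 and (6) give (i). ∎

The conditions can often be checked as follows.

COROLLARY 2. *Suppose each state can be reached from every other with positive probability. Suppose also that a fixed state $0$ can be reached from each $j$ in mean time at most $h(j)<\infty$, where $E_Rh(Y_T)$ is finite and $o(T)$ for every rule and initial state. Then every cost has a strongly optimal rule. It can be taken in $C'$ if either*

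(a) *every pointwise limit of pure steady states has mass $0$ or $1$, or*

(b) *every pure steady state has finite support.*

PROOF. To reach $i$ from 0, try a fixed path, and on failure return to 0 and try again. This takes finite mean time. Now go from 0 to $i$, follow a given rule $R$ for $T$ periods, and return to 0. The cycle vector is $Tx^i_{T,R}$ plus a vector of mass $o(T)$. Thus (G) and (H) hold.

Under (a), a minimizing sequence of pure steady states shows that Lemma 7(a) applies.

Under (b), let $\mu_n$ and $\mu$ be as in (J). There are only countably many pure steady states, so $\mu$ is a countable sum of multiples of them. Let $\mu'$ be a finite partial sum, and let $0<\epsilon<1$. For large $n$ the vector $\mu_n-(1-\epsilon)\mu'$ is nonnegative, and therefore invariant. It lies within $\epsilon+\|\mu-\mu'\|$ of $\mu_n-\mu$. Normalizing gives (J). ∎

We return to the examples. For the queue with $p\le\frac12$, take $h(j)=j/(1-p)$. Since $E_RY_T^2\le i^2+T$, Corollary 2 applies. If $p<\frac12$, then $M$ is tight and (6) gives (T), so Theorem 4 applies. If $p=\frac12$, then (b) holds, and every cost has a strongly optimal rule in $C'$.

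If $p>\frac12$, balance of flow shows that a steady state takes the decision to admit with frequency at most $(1-p)/p<1$. The rule that always admits then violates (H). So some cost has no strongly optimal rule.

In the third example we can take $h=2$, so (G) and (H) hold. Every steady state gives state 0 mass at least $\frac13$. But the steady states described there converge to a vector of mass $\frac23$, and their escaping parts have mass tending to zero at state 0. So (J) fails.

Maitra's example violates (G). Derman's second example satisfies Corollary 2(a) with $h=1$. It therefore has a strongly optimal rule in $C'$ for every cost, and not only for the cost used in [5].

**5. Recurrent systems.** Condition (C) of [5] requires every rule in $C''$ to be irreducible and positive recurrent. We use a weaker condition, which Derman's second example also satisfies.

(C₀) Each state can be reached from every other with positive probability. Under each rule in $C''$, from each initial state, the system almost surely enters a positive recurrent class.

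In part (b) below, the sufficiency of tightness is known under (C); see [9] and [3]. The new assertion is its necessity.

THEOREM 5. *Assume* (C₀).

(a) *Every cost has a rule in $C$ that is optimal at every state.*

(b) *For any fixed state $i$ the following are equivalent.*

(i) *For every cost depending on the state alone, $Q_R(i)$ attains a minimum over $C''$.*

(ii) *The pure steady states form a tight family.*

(iii) *Every cost has a strongly optimal rule in $C''$.*

PROOF. Fix a pair $(j,k)$. Take decision $k$ at $j$. At every other state take the first decision of a shortest path of positive probability to $j$. Every closed class of this rule contains $j$. By (C₀), $j$ is positive recurrent and is reached almost surely from every state. In particular (G) holds.

Let $m(l,j)$ be the infimum over rules of the mean time needed to reach $j$ from $l$. We have just shown that $\sum_lq_{jl}(k)m(l,j)<\infty$. The triangle inequality, applied backwards along a path from $i$ to $j$, gives $m(j,i)<\infty$. Hence $h(j)=m(j,i)+1$ satisfies
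$$h(j)<\infty,\qquad\sum_lq_{jl}(k)h(l)<\infty\qquad\text{for all } (j,k). \tag{9}$$

We prove (b) first. Clearly (iii) implies (i).

By (C₀), for each $R\in C''$ the vectors $x^i_{T,R}$ converge in norm to a steady state. By Lemma 5, every pure steady state is such a limit. So under (i), $g(w)$ is attained for every cost depending on the state alone. Lemma 7(b) gives (ii).

Assume (ii). Then $M$ is tight by Lemma 1(b). Given $0<\epsilon<1$, choose a finite $F$ containing $i$ with $\mu(F^c)\le\epsilon$ on $M$. Let $c=\max_Fh$.

Given $R$, $T$ and a finite $F'$ containing $i$, form a cycle from $i$ as follows. Follow $R$ until time $T$ or until $F'$ is left, whichever comes first. From the state $j$ so reached, steer to $F$ in mean time at most $h(j)$. Then steer to $i$ in mean time at most $c$.

By (9) the cycle has finite mean length. Its vector gives $F$ mass at most $T+c$. Being invariant, it gives $F^c$ mass at most $\epsilon(T+c)/(1-\epsilon)$. Letting $F'\uparrow I$, we obtain
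$$T\,x^i_{T,R}(F^c)\le\epsilon(T+c)/(1-\epsilon).$$
This argument applies to every initial state. So (T) holds, and Theorem 4 gives (iii).

To prove (a), let $0\le w\le1$ and $V=\inf_RQ_R(i)$. Consider a rule that brings the system to $i$ at an almost surely finite time and then starts a rule $R'$ afresh. By Fatou's lemma its average cost is at most $Q_{R'}(i)$. Hence $V$ does not depend on $i$, and it suffices to find a rule that is optimal at $i$.

Suppose $Q_{T,R_n}(i)<V+1/n$ for all $T\ge t_n$. Choose $R'$ with $Q_{R'}(i)<V+1/(n+1)$. Let $R^{(s)}$ follow $R_n$ for $s$ periods, steer to $i$, and start $R'$. Choose $t_n=s_1<\dots<s_{n+1}=t_{n+1}$ successively so that
$$Q_{T,R^{(s_l)}}(i)<V+1/(n+1)\qquad\text{for }T\ge s_{l+1},\ l\le n.$$

Let $R_{n+1}$ select one of $R^{(s_1)},\dots,R^{(s_n)}$ with equal probabilities. Conditioning on the history expresses this mixture as a rule in $C$. It agrees with $R_n$ for the first $t_n$ periods, and it satisfies the inductive hypothesis for $n+1$.

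For each $T$ with $t_n\le T\le t_{n+1}$, all but at most one of the $n$ components have average cost below $V+1/n$. Hence $Q_{T,R_{n+1}}(i)\le V+2/n$. The rule that agrees with every $R_n$ for the first $t_n$ periods therefore has average cost $V$. ∎

**6. Remarks.** The proof of Theorem 1 uses only the costs $w^A$. Thus rules in $C''$ are nearly optimal for a given cost $0\le w\le1$ as soon as all the costs $w^A$ have a long-run value.

Suppose that for every cost the minimal finite horizon averages converge to a limit independent of the initial state. By Theorem 1, statement (ii) of Theorem 2 then holds. So this convergence alone implies that strongly optimal rules exist.

The necessity statements concern all bounded costs together. A particular cost may have a strongly optimal rule when the conditions fail, and unbounded costs are not treated. Outside (C₀), we have not characterized the laws for which every cost has a strongly optimal rule in $C''$ when that rule is allowed to have no positive recurrent state.
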